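# Certified Database De-Anonymization Under Obfuscation And Synchronization Errors: A Three-Level Capacity For Targeted Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distribution-agnostic de-anonymization needs no knowledge of a model's parameters, but its guarantees still require the model to be correct. We ask at which database growth rates the matches can also be *certified*: the expected fraction of false matches must vanish uniformly over all laws of the records, assuming only a Poisson number of i.i.d. users. Consider memoryless finite-alphabet databases with $n$ columns and noisy column repetitions. Suppose the attacker holds on average $\ell=2^{o(n)}$ labeled rows, $k\ge n^4$ of which have a partner. We prove that, outside windows of polynomial width in $n$ around two thresholds, the certified matching capacity takes three values. Above $k=\ell^{1/2}$ it is the ordinary capacity $C$. Between $\ell^{1/3}$ and $\ell^{1/2}$ it is a single-letter quantity $C_3\le 2C/3$, and below $\ell^{1/3}$ it is a strictly smaller one, $C_2\le C/2$. One seedless, distribution-agnostic scheme attains all three. In the last two regimes, rates above the certified capacity make the databases indistinguishable from a pair with no user in common. Without obfuscation, we also determine the certifiable region for exponentially large overlap, up to its boundaries.

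## I. Introduction

Anonymized records can often be re-identified by matching them with correlated public data [1], [2]. The information-theoretic study of such attacks determines how fast the number of users may grow with the number of attributes before matching fails [3]–[5]. For noisy column deletions and replications, Bakirtas and Erkip found this matching capacity when the distributions are known [6]. In [7] they showed that, given a few seeds, it remains achievable when the distributions are unknown. Wang and Hu [8] recently obtained seedless universal thresholds for Gaussian databases.

These guarantees hold inside a model. An attacker who doubts the model cannot use them to exclude the possibility that two matched rows belong to different people who resemble each other. The question is sharpest when the overlap is small and unknown. The attack in [2], for example, started from about fifty public profiles and reported two matches.

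False matches have been studied through generative models [9], duplicate links and neighbor counts [10], [11], synthetic decoys [12], conformal calibration [13], and counts of sample uniques and pairs [14]. To our knowledge, the fundamental limit has not been determined: at which growth rates can a scheme find the matches while controlling false matches for *every* law of the records?

In this paper, we study that limit for the model of [7], extended to partial overlap. If the overlap exceeds the square root of the smaller database size by a polynomial factor in the column size, certification costs no rate. For smaller, subexponential overlap it always costs rate, and the capacity drops again at the cube root. We find both lower levels exactly. Between these levels and the ordinary capacity, an attacker can match almost every shared user correctly, yet no scheme with a model-free guarantee can report even one match.

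Section II formulates the problem. Section III contains the results, the scheme and the proof of the main theorem. Section IV concludes. The remaining proofs are in the Appendix.

*Notation:* $\log$ has base 2, $\|\cdot\|$ is the $\ell_1$ norm, and $z^+=\max\{z,0\}$. We write $\mathrm{tp}(\cdot)$ for the joint type of sequences of length $n$, and $|\mathbf Y|$ for the number of rows of $\mathbf Y$. A point mass is denoted by $\delta_z$. "With high probability" means with probability tending to one as $n\to\infty$.

## II. Problem Formulation

Fix a finite alphabet $\mathcal X$ and an integer $s_{\max}\ge1$. Let $\mathcal A=\mathcal X^n$, and let $\mathcal B$ be the set of strings over $\mathcal X$ of length at most $ns_{\max}$.

**Definition 1. (Population)** A *population* is any finite measure $\Pi$ on $(\mathcal A\cup\{*\})\times(\mathcal B\cup\{*\})$. The *users* form a Poisson process with intensity $\Pi$, that is, a Poisson number of i.i.d. pairs. The symbol $*$ denotes absence from a database. The *anonymized database* $\mathbf X$ and the *labeled database* $\mathbf Y$ list the first and second coordinates other than $*$, in independent uniformly random orders. Their intensities on $\mathcal A$ and $\mathcal B$ are denoted by $\mu$ and $\nu$. A user present in both is *shared*.

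**Definition 2. (Sound Scheme)** A *scheme* maps $(\mathbf X,\mathbf Y)$, possibly at random, to a partial matching $\hat{\mathcal M}$ of their rows. A pair is *false* if its rows belong to different users. Let $\mathrm{FMP}$ be the proportion of false pairs in $\hat{\mathcal M}$, with $\mathrm{FMP}=0$ if $\hat{\mathcal M}=\varnothing$. The scheme is *sound* if
$$\lim_{n\to\infty}\ \sup_\Pi\ \mathbb E_\Pi[\mathrm{FMP}]=0 .$$

Soundness is required for every population. The ability to find matches is measured in the following model.

**Definition 3. (Repetition Model)** Let $X\sim p_X$ and $S\sim p_S$ be independent, with $S\in\{0,\dots,s_{\max}\}$. Let $W=(Y_1,\dots,Y_S)$ consist of $S$ conditionally independent outputs of a channel $p_{Y|X}$ on $\mathcal X$. Write $p$ for the law of $(X,W)$ and $\mathcal W=\bigcup_{s=0}^{s_{\max}}\mathcal X^s$. Note that $W$ determines $S$.

Draw a repetition pattern $S^n$ with i.i.d. entries from $p_S$. Given $S^n=s$, draw $(X_t,W_t)\sim p(\cdot,\cdot\mid S=s_t)$ independently for $t\le n$. Let $P$ be the joint law of $X^n$ and the concatenation $W_1\cdots W_n$, with marginals $P_X,P_Y$. For $k\le\ell\le m$, the databases are drawn from
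$$\Pi=kP+(m-k)\,P_X\otimes\delta_*+(\ell-k)\,\delta_*\otimes P_Y .$$

Thus $m$ and $\ell$ are the mean database sizes and $k$ is the mean overlap. They depend on $n$, and $k\to\infty$. The case $k=\ell=m$ is the model of [7] with a Poisson row size.

**Definition 4. (Growth Rates and Success)** We assume that the limits
$$R=\lim\tfrac1n\log m>0,\qquad R'=\lim\tfrac1n\log\ell,\qquad R_0=\lim\tfrac1n\log k$$
exist. A scheme is *successful* if, in the repetition model, its number of correct pairs divided by $k$ tends to one in probability. We call the attack *targeted* if $R'=0$. For given $(\ell,k)$, the *certified matching capacity* is the supremum of the rates $R$ at which some sound scheme is successful.

We write $C=I(X;W\mid S)=I(X;W)$ for the matching capacity of [7], and assume $C>0$.

**Remark 1. (Assumptions)** Soundness places no restriction on the dependence between columns, the noise, the synchronization errors or the overlap. Some assumption across users is unavoidable. If every user could have a different law, point masses would reproduce any two databases without a shared user.

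We use two classical tools. Below, $\sum^{\ne}$ runs over ordered tuples of distinct points of a process, whose values may coincide.

**Proposition 1. (Mecke Formula [15, Chs. 4, 12])** For a Poisson process $\Xi$ with finite intensity $\Pi$ and any $f\ge0$,
$$\mathbb E\sum\nolimits^{\ne}f(z_1,\dots,z_i,\Xi)=\int\mathbb E f(z_1,\dots,z_i,\Xi+\delta_{z_1}+\dots+\delta_{z_i})\,d\Pi^{\otimes i}.$$
For a bounded symmetric function $f(z_1,\dots,z_i)$,
$$\operatorname{Var}\sum\nolimits^{\ne}f=\sum_{r=1}^i\binom ir^2r!\int\Big(\int f\,d\Pi^{\otimes(i-r)}\Big)^2d\Pi^{\otimes r}.\tag{1}$$

**Proposition 2. (Method of Types [16, Ch. 2])** There are polynomially many joint types. If $v$ is fixed and $Z_t\sim\kappa(\cdot\mid v_t)$ independently, then $\Pr(\mathrm{tp}(v,Z)=\tau)\le2^{-nD(\tau\|\tau_V\times\kappa)}$.

## III. Main Result

For $j\in\{2,3\}$, let $\mathcal K_j$ be the set of laws of $(W,X_1,\dots,X_j)$ that are mixtures of measures $\delta_w\otimes\pi^{\otimes j}$, where $w\in\mathcal W$ and $\pi$ is a law on $\mathcal X$. Equivalently, the $X_i$ are conditionally i.i.d. given a variable $U$ that determines $W$.

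Similarly, let $\mathcal K'$ be the set of laws of $(X,W_1,W_2)$ that are mixtures of measures $\delta_x\otimes\pi^{\otimes2}$, with each $\pi$ supported on a single $\mathcal X^s$. By Carathéodory's theorem, these sets are compact and finite mixtures suffice. Define
$$C_j=\min_{Q\in\mathcal K_j:\ Q_{X_1W}=p}\Big[H(X)-\frac1jH(X_1,\dots,X_j\mid S)\Big],\qquad C_2'=\min_{Q\in\mathcal K':\ Q_{XW_1}=p}\frac12I(W_1;W_2\mid S).\tag{2}$$

These quantities satisfy
$$0<C_2\le\tfrac34C_3,\qquad C_j\le\tfrac{j-1}jC,\qquad 0<C_2'\le\tfrac12C.\tag{3}$$
To see this, put $D_r=rH(X)-H(X_1,\dots,X_r\mid S)$. Then $D_3=D_2+I(X_3;X_1,X_2\mid S)\ge2D_2$. The choice $U=W$ gives $H(X_1,\dots,X_j\mid S)\ge H(X)+(j-1)H(X\mid W)$. Finally, $D_2=0$ forces $\Pr(X_1=x\mid U)$ to have zero variance given $S$ for every $x$, and hence $C=0$. The bounds on $C_2'$ follow in the same way, using $U=(X,S)$ for the upper bound.

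**Theorem 1. (Certified Matching Capacity)** *The scheme of Section III-C uses no seeds and depends only on $n$, $\mathcal X$ and $s_{\max}$. It satisfies $\sup_\Pi\mathbb E_\Pi[\mathrm{FMP}]\le3/n$. In each regime below, it is successful if the rate condition holds. If any inequality in the rate condition is strictly reversed, no sound scheme is successful, even one that knows $p$.*

| | Regime | Rate condition |
|---|---|---|
| (a) | $k\ge n^4\ell^{1/2}$ | $R+R'-R_0<C$ |
| (b) | $R_0=0$ and $n^4\ell^{1/3}\le k=o(\ell^{1/2})$ | $R<C_3$ |
| (c) | $R_0=0$ and $n^4\le k=o(\ell^{1/3})$ | $R<C_2$ and $R'<C_2'$ |

*In particular, the certified matching capacity of a targeted attack is $C$, $C_3$ and $C_2$ in the three regimes, and $C>C_3>C_2>0$.*

The factor $n^4$ pays for searching over repetition patterns and for the bound $3/n$. It has not been optimized.

The loss can be large. For uniform bits, a binary symmetric channel with crossover probability $\alpha$, deletion probability $\delta$ and no replication,
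$$C_2=\tfrac{1-\delta}2D\big(2\alpha(1-\alpha)\,\|\,\tfrac12\big),\qquad C_3=\tfrac{1-\delta}3D\big(3\alpha(1-\alpha)\,\|\,\tfrac34\big),$$
where $D$ is the binary relative entropy. Indeed, by convexity, $U=W$ minimizes the probability that all $X_i$ agree. Data processing on this event gives the lower bounds, and $U=W$ attains them. At $\alpha=1/4$ and $\delta=0$, the three levels are about $0.189$, $0.040$ and $0.023$. For fixed $\delta$ and $\alpha\to1/2$, both lower levels are $\Theta(C^2)$.

The converses in (b) and (c) follow from a stronger statement.

**Theorem 2. (Deniability)** *Suppose that one of the following holds:*

1. *$R>C_2$ and $k^3=o(\ell)$;*
2. *$R>C_3$ and $k^2=o(\ell)$;*
3. *$R'>C_2'$.*

*There is $\eta>0$, depending only on $p$ and $R$ (on $p$ and $R'$ in case 3), with the following property. If $R_0<\eta$, the law of $(\mathbf X,\mathbf Y)$ in the repetition model is within $o(1)$ in total variation of a mixture of laws generated by populations with no shared users. Consequently, every sound scheme outputs the empty matching with high probability.*

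*Proof.* See Appendix D. ∎

The two thresholds have a simple informal explanation. Imagine $M$ groups of similar people, each contributing on average $a$ people to $\mathbf X$ and $b$ different people to $\mathbf Y$. To imitate $k$ matches we need $Mab\approx k$, and $Mb\le\ell$ forces $a\gtrsim k/\ell$. To avoid similar pairs in the small database $\mathbf Y$ we need $Mb^2\ll1$.

The groups then leave $Ma^2\gg k^2$ similar pairs and $Ma^3\gg k^3/\ell$ similar triples in $\mathbf X$. They also leave $Ma^2b\gtrsim k^2/\ell$ rows of $\mathbf Y$ with two candidates. Chance resemblances conceal the pairs when $R>C_2$ and the triples when $R>C_3$, but do not conceal the rows with two candidates when $R<C$. Sections III-A and III-B show that *every* population producing many false matches leaves such traces.

### A. Certification Using Ambiguous Rows

A *test* is a set $T\subseteq\mathcal A\times\mathcal B$. Write $T_y=\{x:(x,y)\in T\}$ and $T^x=\{y:(x,y)\in T\}$. Join a row of $\mathbf X$ to a row of $\mathbf Y$ when the pair lies in $T$. Let $\mathcal M_T$ be the set of edges whose endpoints both have degree one, and let $F_T$ be the number of false pairs in $\mathcal M_T$. Let $V_T$ be the number of rows of $\mathbf Y$ of degree at least two.

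The first lemma adapts the comparison of Poisson singletons and doubletons behind Chao's estimator [17]. The use of multiple links to assess false links goes back at least to [10].

**Lemma 1. (Ambiguity Certificate)** *For every population, test $T$, $\theta\in(0,1]$ and $t>0$,*
$$\Pr\big(F_T>6\theta|\mathbf Y|+(2V_T+4t)/\theta\big)\le e^{-t}.$$

*Proof.* See Appendix A. ∎

### B. Certification Using Look-Alike Rows

Lemma 1 cannot certify fewer than order $\sqrt{|\mathbf Y|}$ matches. To go lower, we compare rows within each database.

A string $y$ *fits* a pattern $s\in\{0,\dots,s_{\max}\}^n$ if its length is $\sum_ts_t$. It then splits into blocks $w(y)\in\mathcal W^n$ of lengths $s_1,\dots,s_n$. Let $\mathcal T$ be the family of tests
$$T=\{(x,y):\ y\text{ fits }s,\ \ \|\mathrm{tp}(x,w(y))-\hat p\|\le\epsilon\},$$
indexed by a pattern $s$, a type $\hat p$ on $\mathcal X\times\mathcal W$, and $\epsilon\in\{1,\frac12,\dots,\frac1n\}$. Thus $|\mathcal T|=2^{O(n)}$. Each test has the following symmetric *look-alike relations*.

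- A tuple $(x^1,\dots,x^j)$ lies in $\mathcal G_j$ if some $Q\in\mathcal K_j$ satisfies $\|Q_{X_1W}-\hat p\|\le\epsilon$ and $\|\mathrm{tp}(s,x^1,\dots,x^j)-Q_{SX_1\cdots X_j}\|\le\epsilon$.
- A pair $(y^1,y^2)$ lies in $\mathcal G'$ if both strings fit $s$ and some $Q\in\mathcal K'$ satisfies $\|Q_{XW_1}-\hat p\|\le\epsilon$ and $\|\mathrm{tp}(w(y^1),w(y^2))-Q_{W_1W_2}\|\le\epsilon$.

The next lemma says that candidates for the same row must often look alike. It is a weighted form of the generalized Plotkin bounds of [18], [19]. We prove it with the conditioning argument of [20].

**Lemma 2. (Candidates Look Alike)** *Let $d=|\mathcal W|$, $t_0=\lceil48d^{16}\epsilon^{-4}\ln d\rceil$ and $c_\epsilon=d^{-3t_0}/16$. For $j\in\{2,3\}$, every probability measure $\pi$ on a set $T_y$ satisfies $\pi^{\otimes j}(\mathcal G_j)\ge c_\epsilon$. Every probability measure $\pi$ on a set $T^x$ satisfies $\pi^{\otimes2}(\mathcal G')\ge c_\epsilon$.*

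*Proof.* See Appendix B. ∎

Let $E_j$ be the observable event that no $j$ distinct rows of $\mathbf X$ form a tuple in $\mathcal G_j$ and no two distinct rows of $\mathbf Y$ form a pair in $\mathcal G'$.

**Lemma 3. (Look-Alike Certificate)** *Let $j\in\{2,3\}$, let $q\ge2$ be an integer, and put*
$$\beta_j(N)=24q^2\big(26c_\epsilon^{-1}N^{(j-2)/3}+\ln(2q)\big).$$
*For every population, every $T\in\mathcal T$ and every $N\ge\max\{1,\nu(\mathcal B)\}$,*
$$\Pr\big(E_j\text{ and }F_T\ge\beta_j(N)\big)\le2\cdot4^{-q}.$$

*Proof.* See Appendix C. ∎

For $j=2$, the bound does not depend on the size of either database.

### C. Certified De-Anonymization Scheme

Set $q=\lceil\ln(6n|\mathcal T|)\rceil=O(n)$ and $\hat N=2|\mathbf Y|+n$. The scheme has three steps.

1. For each $T\in\mathcal T$, compute $\mathcal M_T$ and
$$B_1=\min_{i\in\{0,1,\dots\}}\big\{6\cdot2^{-i}|\mathbf Y|+2^i(2V_T+4q+4i)\big\}.$$
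For $j=2,3$, put $B_j=\beta_j(\hat N)$ if $E_j$ holds and $B_j=\infty$ otherwise.
2. Accept $T$ if $\min\{B_1,B_2,B_3\}\le|\mathcal M_T|/n$.
3. Output the largest $\mathcal M_T$ among the accepted tests, or $\varnothing$ if none is accepted.

Since $R>0$, the number of tests is polynomial in $m$.

### D. Proof of Theorem 1

*Soundness.* The row count $|\mathbf Y|$ is Poisson with mean $\nu(\mathcal B)$. By Chebyshev's inequality,
$$\Pr(\hat N<\nu(\mathcal B))\le\frac{4\nu(\mathcal B)}{(\nu(\mathcal B)+n)^2}\le\frac1n.$$
Apply Lemma 1 with $\theta=2^{-i}$ and $t=q+i$ for every $i$. Apply Lemma 3 with $N=\max\{1,\nu(\mathcal B)\}$. Over all tests, the failure probabilities sum to at most $6|\mathcal T|e^{-q}\le1/n$. Hence, with probability at least $1-2/n$, every test satisfies $F_T\le\min_jB_j$. On that event $\mathrm{FMP}\le1/n$, so $\mathbb E[\mathrm{FMP}]\le3/n$.

*Achievability.* Call a pattern of positive probability *typical* if its type is within $n^{-1/3}$ of $p_S$. The true pattern is typical with high probability, and we condition on it. Consider the test with this pattern, a type $\hat p\to p$, and a small fixed $\epsilon$. Then $P(T)\to1$.

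Fix $\xi>0$. Proposition 2, compactness of $\mathcal K_j$ and $\mathcal K'$, and lower semicontinuity of relative entropy give, for sufficiently small $\epsilon$ and large $n$,
$$\max_yP_X(T_y)\le2^{-n(C-\xi)},\qquad P_X^{\otimes j}(\mathcal G_j)\le2^{-nj(C_j-\xi)},\qquad P_Y^{\otimes2}(\mathcal G')\le2^{-2n(C_2'-\xi)}.\tag{4}$$

In (b), the regime forces $R'=0$. By (3), each of the three rate conditions therefore implies $R+R'-R_0<C$. Put $\lambda=m2^{-n(C-\xi)}$, and choose $\xi$ small enough that $\omega=\ell\lambda/k$ decays exponentially.

The expected number of false edges is at most $\ell\lambda=o(k)$, and each false edge excludes at most two true edges from $\mathcal M_T$. Hence $|\mathcal M_T|\ge(1-o(1))k$ with high probability. It suffices to show that $T$ is accepted, since the output is then at least as large and, with high probability, has false proportion at most $1/n$. We may assume $|\mathbf Y|\le2\ell$.

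In (a), a shared row of $\mathbf Y$ has degree at least two only if it has a false neighbor. An unshared row needs two false neighbors. Thus $\mathbb EV_T\le k\lambda+\ell\lambda^2=(\omega+\omega^2)k^2/\ell$. Choose $i=O(n)$ with $50n\ell/k\le2^i<100n\ell/k$. Then
$$B_1\le\frac{0.24k}n+\frac{100n\ell}k\big(2V_T+O(n)\big).$$
By Markov's inequality and $k^2\ge n^8\ell$, the last term is $o(k/n)$ with high probability. So $T$ is accepted.

Take $j=3$ in (b) and $j=2$ in (c). In both cases $R<C_j$ and $R'<C_2'$. For small $\xi$, (4) gives
$$\Pr(E_j^c)\le m^jP_X^{\otimes j}(\mathcal G_j)+\ell^2P_Y^{\otimes2}(\mathcal G')\to0.$$
On $E_j$ we have $B_j=O\big(n^2(\ell^{(j-2)/3}+\log n)\big)=o(k/n)$, so $T$ is accepted.

*Converse.* Cases (b) and (c) follow from Theorem 2. For (a), we show that $R+R'-R_0\le C$ is necessary in every regime.

Let $\mathcal M$ be the true matching. A sound and successful scheme has $|\hat{\mathcal M}\triangle\mathcal M|=o(k)$ with high probability. We can fix a typical pattern, and realized sizes $m',\ell',k'$ asymptotic to $m,\ell,k$, conditional on which this remains true. Then $\mathcal M$ is uniform on a set of size
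$$\binom{m'}{k'}\binom{\ell'}{k'}k'!\ \ge\ \Big(\frac{m'\ell'}{ek'}\Big)^{k'}.$$
Comparison with the product law of the rows gives $I(\mathcal M;\mathbf X,\mathbf Y)\le k'D(P\|P_X\otimes P_Y)=kn(C+o(1))$. Also $H(\mathcal M\mid\hat{\mathcal M})=o(kn)$: describe the symmetric difference when it is small, and describe $\mathcal M$ otherwise, at $O(n)$ bits per pair. Dividing by $kn$ yields $R+R'-R_0\le C$. ∎

### E. No-Obfuscation Setting

Suppose that $p_{Y|X}$ is the identity channel, so that $C=(1-p_S(0))H(X)$. On retained columns $U$ determines $X$, so (2) gives $C_2=C/2$ and $C_3=2C/3$.

In this setting we can also treat exponentially large overlap below the square-root threshold. Theorem 1(a) already covers $R_0>R'/2$.

**Theorem 3. (Exponential Overlap Without Obfuscation)** *Suppose there is no obfuscation, $0<R_0<R'/2$ and $R_0\ne R'/3$. Put*
$$C^\star=2R_0+\begin{cases}C/2,&R_0<R'/3,\\ \max\{C/2,\ \tfrac23(C-R')\},&R_0>R'/3.\end{cases}$$
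*There is a sound seedless scheme, depending only on $n$, $\mathcal X$ and $s_{\max}$, that is successful whenever*
$$R<\min\{C-R'+R_0,\ C^\star\}.$$
*If this inequality is strictly reversed, no sound scheme is successful.*

*Proof.* See Appendix E. ∎

## IV. Conclusion

Ignorance of the parameters of the repetition model costs no rate [7], but a guarantee that holds outside the model can. For targeted attacks with a Poisson number of i.i.d. users, we determined this cost away from two transition windows. The capacity has three levels, separated at the cube root and the square root of the number of targets.

Theorem 2 limits what an attacker can demonstrate. It is not a privacy guarantee, since an attacker who correctly trusts the model still succeeds. We have not determined the behavior inside the transition windows, at the boundary rates, or for general noisy databases with $0<R_0\le R'/2$.

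## Appendix

### A. Proof of Lemma 1

If $Z$ is Poisson with any mean $\lambda$, then
$$\mathbb Ee^{\theta\mathbb 1[Z=1]-\mathbb 1[Z\ge2]}\le1+e^{-\lambda}\Big[(e^\theta-1)\lambda-(1-e^{-1})\frac{\lambda^2}2\Big]\le1+\frac{(e^\theta-1)^2}{2(1-e^{-1})}\le e^{3\theta^2}.\tag{5}$$

Color the users red or blue by independent fair coins, and condition on the red users. For each red row $y$ of $\mathbf Y$, consider the records in $T_y$ that lie in no $T_{y'}$ for another red row $y'$. These sets are disjoint. Hence the numbers $Z_y$ of blue rows of $\mathbf X$ in them are independent Poisson variables.

Let $F^\circ$ count the false pairs $(x,y)\in\mathcal M_T$ with $x$ blue and $y$ red. Each such pair has $Z_y=1$. Let $L^\circ$ count the red rows of $\mathbf Y$, and let $V^\circ$ count those of degree at least two. Every row with $Z_y\ge2$ is counted by $V^\circ$. Multiplying (5) over the red rows gives
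$$\mathbb E\exp(\theta F^\circ-V^\circ-3\theta^2L^\circ)\le1.$$
Given the uncolored users, $F^\circ$, $V^\circ$ and $L^\circ$ have means $F_T/4$, $V_T/2$ and $|\mathbf Y|/2$. By Jensen's inequality,
$$\mathbb E\exp\big(\theta F_T/4-V_T/2-3\theta^2|\mathbf Y|/2\big)\le1.$$
Markov's inequality completes the proof. ∎

### B. Proof of Lemma 2

Information is measured in nats in this proof. Let $Z\sim\pi$ on $T_y$, and let $\mathbf i=(i_1,i_2,\dots)$ be independent uniform column indices. The entropies $H(Z_{i_{t+1}}\mid Z_{i_1},\dots,Z_{i_t},\mathbf i)$ lie in $[0,\ln d]$. Their successive decrements are
$$I(Z_{i_{t+1}};Z_{i_{t+2}}\mid Z_{i_1},\dots,Z_{i_t},\mathbf i).$$
So some $t<t_0$ has decrement at most $(\ln d)/t_0$. Fix $i_1,\dots,i_t$ for which this bound holds.

The values of these coordinates partition $T_y$ into at most $d^{t_0}$ cells. By Markov's inequality, some cell has probability at least $d^{-t_0}/2$ and a conditional law $\pi'$ satisfying
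$$n^{-2}\sum_{i,i'}I_{\pi'}(Z_i;Z_{i'})\le2(\ln d)/t_0.$$

Draw $Z^1,\dots,Z^j$ independently from $\pi'$, and put $\tau=\mathrm{tp}(w(y),Z^1,\dots,Z^j)$. Writing $\pi_i'$ for the coordinate marginals, its mean is
$$Q=\frac1n\sum_i\delta_{w_i(y)}\otimes(\pi_i')^{\otimes j}\in\mathcal K_j.$$
The marginal $Q_{X_1W}$ is an average of types of pairs in $T$, so it is within $\epsilon$ of $\hat p$.

Each entry of $\tau$ is an average of $n$ indicators. By Pinsker's inequality, the indicators in columns $i,i'$ have covariance at most $\sqrt{jI_{\pi'}(Z_i;Z_{i'})/2}$. Thus each of the at most $d^4$ entries has variance at most $\sqrt{3(\ln d)/t_0}$, and
$$\mathbb E\|\tau-Q\|\le d^4\big(3(\ln d)/t_0\big)^{1/4}\le\epsilon/2.$$
It follows that $(\pi')^{\otimes j}(\mathcal G_j)\ge1/2$, and so $\pi^{\otimes j}(\mathcal G_j)\ge\frac12(d^{-t_0}/2)^3=c_\epsilon$.

For $T^x$, apply the same argument to $Z=w(y)$ with $y\sim\pi$, and to $\mathrm{tp}(x,Z^1,Z^2)$. The mean of this type lies in $\mathcal K'$ because $Z_i\in\mathcal X^{s_i}$. ∎

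### C. Proof of Lemma 3

Write $c=c_\epsilon$, and let $\Phi$ count all false edges in the graph of $T$. We first prove
$$\mathbb E[\Phi\,\mathbb 1_{E_j}]\le K:=26c^{-1}N^{(j-2)/3}.\tag{6}$$

*Step 1: critical tuples.* Call $\mathbf X$ *free* if no $j$ distinct rows form a tuple in $\mathcal G_j$. For free $\mathbf X$, call $(x_1,\dots,x_i)\in\mathcal A^i$ *critical* if appending these $i$ rows destroys freeness, but appending any $i-1$ of them does not. Let $\mathcal A^\circ$ be the set of single records that are not critical. For $i=2,3$, put
$$g_i(x)=\mu^{\otimes(i-1)}\{(x_2,\dots,x_i):(x,x_2,\dots,x_i)\text{ is critical}\}.$$
For $\mathbf Y$, $\nu$ and $\mathcal G'$, let $\mathcal B^\circ$ and $h$ be the analogues of $\mathcal A^\circ$ and $g_2$.

By Proposition 1, $\mathbb E[\mathbb 1[\mathbf X\text{ free}]\int g_i\,d\mu]$ is the expected number of ordered $i$-tuples of distinct rows such that $\mathbf X$ is not free, but deleting any one of these rows makes it free. Such rows belong to every look-alike tuple of $\mathbf X$, so there are at most $j$ of them. The same reasoning applies to $\mathbf Y$. Therefore
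$$\mathbb E\Big[\mathbb 1_{E_j}\int g_i\,d\mu\Big]\le j!,\qquad\mathbb E\Big[\mathbb 1_{E_j}\int h\,d\nu\Big]\le2.\tag{7}$$
Removing users preserves $E_j$. Applying Proposition 1 to the two users of a false edge thus gives
$$\mathbb E[\Phi\,\mathbb 1_{E_j}]\le\mathbb E\big[\mathbb 1_{E_j}(\mu\otimes\nu)(T^\circ)\big],\qquad T^\circ=T\cap(\mathcal A^\circ\times\mathcal B^\circ).\tag{8}$$

*Step 2: records with few look-alikes have small mass.* Fix $x$ and $t\ge0$, and let $B=\{y\in T^x\cap\mathcal B^\circ:h(y)\le t\}$. Every pair in $\mathcal G'\cap B^2$ is critical. Lemma 2 gives $c\,\nu(B)^2\le\int_Bh\,d\nu\le t\,\nu(B)$, so
$$\nu(B)\le t/c.\tag{9}$$
For $j=2$, the same bound holds with the databases exchanged. Splitting $T^\circ$ according to whether $h(y)\le g_2(x)$ gives
$$(\mu\otimes\nu)(T^\circ)\le\frac1c\Big(\int g_2\,d\mu+\int h\,d\nu\Big).$$
Together with (7) and (8), this proves (6) for $j=2$.

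For $j=3$, fix $y$ and let $A=\{x\in T_y\cap\mathcal A^\circ:g_2(x)\le t,\ g_3(x)\le t^2\}$. Every triple in $\mathcal G_3\cap A^3$ is critical or contains a critical pair. With $a=\mu(A)$, Lemma 2 gives
$$ca^3\le3a\int_Ag_2\,d\mu+\int_Ag_3\,d\mu\le3a^2t+at^2.$$
Either $a\le t$ or $ca^3\le4a^2t$. In both cases,
$$\mu(A)\le4t/c.\tag{10}$$

*Step 3: the cube root.* Put $z=N^{1/3}\ge1$. On the part of $T^\circ$ where $h(y)\le g_2(x)+zg_3(x)$, integrate over $y$ using (9). On the remainder, integrate over $x$ using (10) with $t=h(y)+\sqrt{h(y)/z}$. This gives
$$(\mu\otimes\nu)(T^\circ)\le\frac1c\int(g_2+zg_3)\,d\mu+\frac4c\int\big(h+\sqrt{h/z}\big)\,d\nu.$$
Since $2\sqrt{h/z}\le zh+z^{-2}$, (7) and (8) yield
$$\mathbb E[\Phi\,\mathbb 1_{E_3}]\le\frac{6+6z+8+4z+2Nz^{-2}}c\le\frac{26z}c.$$
This proves (6).

*Step 4: amplification.* Put $L=K+\ln(2q)$. Color the users independently and uniformly with $q$ colors. Let $D$ be the event that every color class satisfies $E_j$ and contains at least $4K$ false edges. The classes are independent Poisson processes with intensity $\Pi/q$. By (6) and Markov's inequality, $\Pr(D)\le4^{-q}$.

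Suppose that $E_j$ holds and $F_T\ge24q^2L$. A pair in a matching shares a user with at most two other pairs. So there are at least $8q^2L$ false edges, no two of which share a user.

The number of these edges inside a given color class is binomial with mean at least $8L$. By the Chernoff bound, it is below $4L$ with probability at most $e^{-L}\le1/(2q)$. Hence $D$ has conditional probability at least $1/2$, and
$$\Pr(E_j,\ F_T\ge24q^2L)\le2\Pr(D)\le2\cdot4^{-q}.\qquad∎$$

### D. Proof of Theorem 2

The construction combines a conditional-independence representation, as in [21], with a birthday argument, as in [22]. Take $j=2$ in case 1 and $j=3$ in case 2, so that $k^{5-j}=o(\ell)$. Condition on a typical pattern $s$. All estimates are uniform over such patterns.

*Step 1: the population.* Choose a minimizer in (2), with finite mixing variable $U$. A *prototype* $u$ has independent coordinates $u_t$, distributed as $U$ given $S=s_t$. It determines a string $y(u)\in\mathcal B$ and a product law $P_u$ on $\mathcal A$. If $x\sim P_u$, then $(x,y(u))$ has law $P$ after averaging over $u$.

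For $a,b\in(0,1]$, draw a Poisson number of independent prototypes with mean $ke^{a+b}/(ab)$. Set
$$\Pi_0=\sum_u\big[aP_u\otimes\delta_*+b\,\delta_*\otimes\delta_{y(u)}\big]+\Big(m-k-\frac kb\Big)P_X\otimes\delta_*+\Big(\ell-k-\frac ka\Big)\delta_*\otimes P_Y.\tag{11}$$
No user of this population is shared.

Choose $\gamma\to0$ with $\gamma\ge1/n$ and $k^{5-j}\le\gamma^2\ell/2$, and put
$$a=(\gamma/k)^{4-j},\qquad b=\gamma a/k.$$
Then $k/a\le\ell/2$. If $R_0<R/4$, also $k/b\le n^3k^4\le m/2$ for large $n$. Thus (11) is nonnegative.

*Step 2: comparison with the model.* Classify each prototype by the numbers $(i,i')$ of rows it contributes to $\mathbf X$ and $\mathbf Y$. Averaged over $\Pi_0$, the classes are independent Poisson collections with means
$$\kappa_{i,i'}=\frac{k\,a^{i-1}b^{i'-1}}{i!\,i'!}.\tag{12}$$
Class $(1,1)$ supplies pairs with intensity $kP$. Classes $(1,0)$ and $(0,1)$ restore the masses $k/b$ and $k/a$ subtracted in (11). The databases therefore have exactly the law of the repetition model, enlarged by independent clusters of rows from the other nonempty classes.

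The total means of those classes are as follows.

| Classes | Total mean |
|---|---|
| $i'\ge2$ | $O(kb/a)=O(\gamma)$ |
| $i'=1,\ i\ge2$ | $O(ka)=O(\gamma)$ |
| $i'=0,\ i>j$ | $O(ka^j/b)=O(\gamma)$ |
| $i'=0,\ 2\le i\le j$ | $O(ka/b)=O(nk^2)$ |

With high probability, only the last kind occurs.

*Step 3: concealing one cluster.* The unshared rows of $\mathbf X$ in the model form a Poisson process $\Xi$ with intensity $m_0P_X$, where $m_0=m-k\ge m/2$. Given $s$, it is independent of all other rows.

Let $f_r$ be the density of a cluster of $r$ rows with respect to $P_X^{\otimes r}$. By Proposition 1, adding one cluster of size $i\le j$ to $\Xi$ produces the likelihood ratio $\mathsf L=m_0^{-i}\sum^{\ne}f_i$.

Under the cluster law, $\log f_r$ is a sum of $n$ independent bounded terms with total mean $n(D_r+o(1))$, with $D_r$ as defined after (3). Since $D_1=0$ and $D_3\ge2D_2$, we have $D_r\le rC_j$ for all $r\le j$.

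Put $R_1=(R+C_j)/2$. Let $\tilde f$ equal $f_i$ on tuples for which every subtuple, of each size $r$, satisfies $f_r\le2^{nrR_1}$. Let $\tilde f=0$ elsewhere. By Hoeffding's inequality, the discarded mass is at most $2^{-\eta_1n}$ for some $\eta_1=\eta_1(p,R)>0$.

The $r$-variable marginal of $\tilde f$ is bounded by $2^{nrR_1}$ and has integral at most one. By (1), the statistic $\tilde{\mathsf L}=m_0^{-i}\sum^{\ne}\tilde f$ satisfies
$$\operatorname{Var}\tilde{\mathsf L}\le\sum_{r=1}^i\binom ir^2r!\,\big(2^{nR_1}/m_0\big)^r.$$
Hence, for some $\eta_2=\eta_2(p,R)>0$ and large $n$,
$$\mathbb E|\mathsf L-1|\le2\cdot2^{-\eta_1n}+\sqrt{\operatorname{Var}\tilde{\mathsf L}}\le2^{-\eta_2n}.$$

*Step 4: conclusion.* Adding the same independent rows to two processes cannot increase their total variation distance. Adding the clusters one at a time, we find that the two database laws differ by $O(\gamma+nk^22^{-\eta_2n})$. This is $o(1)$ if $R_0<\eta:=\min\{R/4,\eta_2/2\}$.

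For case 3, exchange the databases, take $j=2$ and use a minimizer for $C_2'$. The argument did not use $\ell\le m$, and the required condition $k^3=o(m)$ follows from $R_0<R'/4$.

Finally, without shared users, $\mathrm{FMP}=\mathbb 1[\hat{\mathcal M}\ne\varnothing]$. In the repetition model, therefore, $\Pr(\hat{\mathcal M}\ne\varnothing)\le\sup_\Pi\mathbb E_\Pi[\mathrm{FMP}]+o(1)$. ∎

### E. Proof of Theorem 3

Given a pattern, define the *key* of $x$ as its restriction to the retained columns. The key of a string $y$ that fits the pattern consists of the first symbols of its nonempty blocks. Write $P(v)$ for the probability of key $v$ in the model. Whenever we work in the model, we condition on a typical pattern.

*The tests.* A test is now indexed by a pattern, a positive integer $\hat m\le|\mathcal X|^n$, a law $\hat p_X$ with entries in $|\mathcal X|^{-2n}\mathbb Z$, and an integer $0\le i\le n\log|\mathcal X|$. Put
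$$\lambda_v=\hat m\prod_t\hat p_X(v_t),\qquad\mathcal V=\{v:\lambda_v\le2^{-i}\}.$$
The test $T$ joins rows with the same key in $\mathcal V$. There are $2^{O(n)}$ tests. Define $q$ and $\hat N$ as in Section III-C for this family.

*Soundness.* For an arbitrary population, let $\mu_v,\nu_v$ be the intensities of key $v$. With sums over $\mathcal V$ and $j\in\{2,3\}$, put
$$G=\sum\mu_v^{j-2}(\mu_v-\lambda_v)^2,\qquad G'=\sum\nu_v^2,\qquad\sigma^2=\sum\lambda_v^j.$$
If $\mu_v>2\lambda_v$, the corresponding term of $G$ is at least $\mu_v^j/4$. Applying Hölder's inequality to these keys gives
$$\Psi:=\sum\mu_v\nu_v\le2^{1-i}\nu(\mathcal B)+\big(4GG'\nu(\mathcal B)^{j-2}\big)^{1/j}.\tag{13}$$

If $F_T\ge3t$, there are $t$ false edges, no two of which share a user. By Proposition 1, this has probability at most $\Psi^t/t!$. Taking $t=\lceil e^2\Psi\rceil+q$ shows that, except with probability $e^{-q}$,
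$$F_T\le23\Psi+3q+3.\tag{14}$$

It remains to bound $G$ and $G'$ from the data. The key counts in $\mathbf X$ are independent Poisson variables. Replacing powers of $\mu_v$ by falling factorials of these counts gives an unbiased estimator $\hat G$.

For a polynomial $g$ and a Poisson count with mean $\mu_v$, the corresponding estimator of $g(\mu_v)$ has variance $\sum_{r\ge1}\mu_v^rg^{(r)}(\mu_v)^2/r!$. For our polynomial, this is $O(\lambda_v^j)$ when $\mu_v\le2\lambda_v$, since $\lambda_v\le1$. Otherwise it is $O(\mu_v^j+\mu_v^{2j-1})$. Consequently,
$$\operatorname{Var}\hat G=O(\sigma^2+G+G^{2-1/j}),\tag{15}$$
with an absolute constant. For large $n$, the condition $G\ge n(1+\sigma)$ therefore implies $\Pr(\hat G<G/2)\le1/4$.

Split the rows of $\mathbf X$ independently and uniformly into $q$ classes. In class $r$, compute $\hat G_r$ with $\lambda_v/q$ in place of $\lambda_v$. These are independent unbiased estimators of $G/q^j$. Hence
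$$\bar G=q^j\max\big\{n(1+\sigma),\ 2\max_r\hat G_r\big\}$$
is at least $G$, except with probability $4^{-q}$. The same construction for $\mathbf Y$, with $j=2$ and $\lambda_v=0$, gives a bound $\bar G'$ for $G'$.

Substitute $\bar G,\bar G',\hat N$ for $G,G',\nu(\mathcal B)$ in (13) and (14). Accept a test if the resulting bound on $F_T$ is at most $|\mathcal M_T|/n$ for either value of $j$. Output the largest accepted matching. The union bound of Section III-D proves soundness.

*Achievability.* The rate condition implies $R<C$. Use the true pattern, $\hat m=\lfloor m\rfloor$, the grid law nearest to $p_X$, and $i=\lfloor n(C-R-\xi)\rfloor$ for small $\xi>0$. For large $n$ we have $\sum_v|\mu_v-\lambda_v|\le2$, and $\lambda_v/\mu_v\to1$ uniformly over keys of positive probability. It follows that $P(\mathcal V)\to1$ and $G=O(1)$.

The mean number of false edges is at most $2^{1-i}\ell$, which is exponentially smaller than $k$. So $|\mathcal M_T|\ge(1-o(1))k$ with high probability, and the first term of (13) is negligible.

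By (15), $\bar G\le n^{O(1)}(1+\sigma)$ with high probability, where $\sigma^2\le\hat m2^{-i(j-1)}$. By Markov's inequality, $\bar G'\le n^{O(1)}(1+G')$ with high probability, where $G'\le2^{1-i}\ell^2/m$. For small $\xi$, the test is therefore accepted provided that
$$\tfrac12\big(jR-(j-1)C\big)^++(2R'-C)^++(j-2)R'<jR_0.\tag{16}$$

If $R'>C/2$, take $j=2$. Since $R\ge R'$, the left side of (16) is at most $2(R+R'-C)<2R_0$. If $R'\le C/2$, then (16) holds with $j=2$ when $R<C/2+2R_0$. It holds with $j=3$ when $3R_0>R'$ and $R<\frac23(C-R')+2R_0$. These cases cover $R<C^\star$, and success follows as in Section III-D.

*Converse.* By Section III-D, we may assume $R+R'-R_0\le C$ and $R>C^\star$. Then $R<C$, and
$$R'+R_0\le C-R+2R_0<C/2<R.$$
Choose a set $\mathcal V$ of keys with $P(\mathcal V)\to1$ and $P(v)=2^{-n(C+o(1))}$ uniformly on $\mathcal V$. On these keys, replace the model population by the restriction of (11), with $U=W$, $a=2k/\ell$ and $b=a/(nk)$. On all other keys, leave it unchanged. The new population is nonnegative because $k/a=\ell/2$ and $k/b=nk\ell/2=o(m)$. Its mean overlap is $o(k)$.

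By (12), the extra clusters containing a row of $\mathbf Y$ have total mean $O(1/n+k^2/\ell)=o(1)$. The others of size at least four have total mean $O(nk^4/\ell^2)=o(1)$. There remain clusters of two or three rows of $\mathbf X$, with
$$\kappa_{2,0}=2^{n(2R_0+o(1))},\qquad\kappa_{3,0}=2^{n(3R_0-R'+o(1))}.$$
If $3R_0<R'$, the triples are absent with high probability.

Given the keys, the deleted symbols are i.i.d. under both laws. It therefore suffices to compare key counts. The unshared rows of $\mathbf X$ in the model have independent Poisson key counts with means $\rho_v=(m-k)P(v)\le1$ on $\mathcal V$. Clusters of size $r$ arrive at key $v$ with mean $e_v=\kappa_{r,0}P(v)$.

Replacing these arrival counts by Bernoulli variables with the same means costs at most $\sum e_v^2$ in total variation. By (1), adding $r$ to a Poisson variable of mean $\rho_v\le1$ gives $\chi^2$-divergence $O(\rho_v^{-r})$ from the original law. Doing so with probability $e_v$ gives $O(e_v^2\rho_v^{-r})$. By independence across keys, the clusters of size $r$ thus change the law by $o(1)$ whenever
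$$\sum_{v\in\mathcal V}e_v^2\rho_v^{-r}=\kappa_{r,0}^2\,2^{n((r-1)C-rR+o(1))}\to0.$$
For $r=2$, this follows from $R>C/2+2R_0$. For $r=3$, it follows from $R>\frac23(C-R')+2R_0$, which holds when $3R_0>R'$.

The two database laws are therefore within $o(1)$ in total variation. A successful scheme outputs at least $k/2$ pairs with high probability under both. Under the new mixture, only $o(k)$ pairs can be correct with high probability, so the scheme is not sound. ∎
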